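# Unlabeled Neighborhood Structure Configuration Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NeSt model of Stamm, Scholkemper, Strohmaier and Schaub draws a uniformly random labeled network with the same depth-$d$ color refinement colors as a given network. We ask how many non-isomorphic networks the model contains, and whether these can be drawn uniformly. Although labeled sampling takes polynomial time, we prove that for every finite $d\ge2$ unlabeled sampling does not, unless NP = RP. It is even NP-hard to estimate the number of isomorphism classes within a factor $2^{\Omega(n)}$. The proof uses a first-order phase transition in the amount of symmetry of a sample. Conversely, a linear program gives the number within a factor $2^{O(n)}$ for bounded degrees at every depth, and a minimum cut does so for all graphs at maximum depth.

## 1 Introduction

A network null model should keep chosen features of an observed network and vary everything else. The NeSt model of Stamm et al. [1] keeps the neighborhood tree of every node up to a depth $d$. Its authors use $d$ to trade the diversity of the samples against their fidelity. They also propose the model as a source of graphs that a $d$-layer message passing graph neural network (GNN) cannot tell apart [2, 3].

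For both purposes it matters how many samples differ by more than a renaming of the nodes. NeSt is uniform on *labeled* graphs, so it weights each network inversely to its number of automorphisms. This bias can change the typical sample completely. A random labeled 2-regular graph has logarithmically many cycles, while a random isomorphism class of 2-regular graphs has polynomially many.

In this paper we study the model without this bias. Two neighboring problems are easy. Labeled NeSt can be sampled in polynomial time, by applying [4] to its bipartite parts and [5] to the others. At maximum depth, one can also decide in almost linear time whether the model contains only one network [6, 7]. We show that the unlabeled model is nevertheless intractable, even on instances where isomorphism testing takes polynomial time.

#### Contributions

Let $U$ be the number of isomorphism classes in the model. Without initial colors, this is the number of networks that all $d$-layer message passing GNNs confuse with the given one.

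- At every finite depth $d\ge 2$, it is NP-hard to approximate $U$ within a factor $2^{\Omega(n)}$, and even very crude unlabeled sampling is impossible unless NP = RP. With initial colors this holds for every finite $d\ge1$ and bounded degrees (Theorem 1).
- For bounded degrees this exponential rate is optimal: $\ln U$ is the value of an explicit linear program up to $O(n)$ (Theorem 8).
- At maximum depth, a minimum cut gives $\ln U$ up to $O(n)$ for every graph (Theorem 5). Reducing the error to $n^{1-\eta}$ is #BIS-hard (Theorem 7).

#### Unlabeled network models

Fosdick et al. [8] explain how strongly conclusions drawn from a configuration model depend on the choice of labeling. We recall the work closest to ours.

**Unlabeled samplers.** Dixon and Wilf [9] sample unlabeled graphs of given order, and Wormald [10] treats regular graphs. Goldberg and Jerrum [11] sample unlabeled connected multigraphs with a given bounded degree sequence. Recent work counts and samples connected unlabeled realizations of joint degree matrices [12]. To our knowledge, no hardness of approximation was known for an unlabeled configuration model.

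**The Burnside process.** Jerrum [13] proposed a Markov chain for sampling the orbits of a group action. It can mix slowly for specially chosen groups [14]. Our lower bounds concern all algorithms, and the symmetry is ordinary graph isomorphism.

**Phase gadgets.** Reducing MAX-CUT to a spin system through gadgets with two phases is the method of Sly [15]. Goldberg and Jerrum [16] derived #BIS-hardness from a first-order transition, and Curie–Weiss gadgets appear in [17]. We use these ideas. The new step is to produce such phases, and a repulsion between them, from the automorphisms of a configuration model.

#### Outline

Section 2 fixes notation. Section 3 defines the unlabeled model and proves that it is hard. Section 4 shows how accurately its size can be computed, first at maximum depth and then at any depth. We close with limitations and open questions. Two lemmas are proved in the appendix.

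## 2 Preliminaries and Notation

**Graphs.** Graphs are simple and undirected, with $n$ labeled nodes and $m$ edges. We write $\mathrm e^{\pm t}$ for a factor in $[\mathrm e^{-t},\mathrm e^{t}]$, and $\operatorname{ent}(p)=-p\ln p-(1-p)\ln(1-p)$.

**Colorings.** Isomorphisms of colored graphs preserve colors. A partition of the nodes is *equitable* if nodes in the same class have equally many neighbors in every class.

**Complexity.** An FPRAS approximates a count within a factor $1+\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$. The problem #BIS asks for the number of independent sets of a bipartite graph. We call a task *#BIS-hard* if a polynomial-time algorithm for it gives an FPRAS for #BIS [18]. We use three known facts.

- **(F1)** There is $\gamma>0$ such that, given a cubic graph on $h$ nodes and an integer $\kappa$, it is NP-hard to distinguish whether its maximum cut is at least $\kappa$ or at most $\kappa-\gamma h$ [19].
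- **(F2)** If all color classes have bounded size, the automorphism group can be computed and sampled uniformly in polynomial time [20].
- **(F3)** There is an FPRAS for the number of labeled regular graphs of given order and degree [21], and for the number of labeled bipartite graphs with given degrees [4].

### 2.1 Color refinement

Starting from a coloring $c^{(0)}$, color refinement defines $c^{(d+1)}(v)$ as the pair consisting of $c^{(d)}(v)$ and the multiset of $c^{(d)}$-colors of the neighbors of $v$. The partition eventually becomes equitable and stops changing. We refer to this stage as $d=\infty$. A graph is *uncolored* if $c^{(0)}$ is constant.

## 3 The unlabeled NeSt model

As in [1], let $\mathcal N=\mathcal N_G^d(c^{(0)})$ be the set of labeled graphs in which every node has the same depth-$d$ color as in $G$. The *unlabeled NeSt model* is the uniform distribution on the isomorphism classes of $\mathcal N$. Their number is $U=U_G^d(c^{(0)})$.

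By induction on the rounds, a graph lies in $\mathcal N$ exactly when every node has as many neighbors in each class of $c^{(d-1)}$ as it has in $G$. Call the edges between two such classes, or inside one, a *block*. A member of $\mathcal N$ is obtained by choosing each block independently, subject to its degrees. Let $w_b$ be the number of choices for block $b$.

Call the classes of $c^{(d)}$ *cells*, and let $\Gamma$ be the product of the symmetric groups of the cells. We note three properties.

1. The isomorphism classes of $\mathcal N$ are the orbits of $\Gamma$, because isomorphisms preserve $c^{(d)}$.
2. We have $|\mathcal N|=\prod_b w_b$ and $|\mathcal N|/|\Gamma|\le U\le|\mathcal N|$. These bounds can differ by a factor $n!$.
3. For $d=\infty$, every block is a regular graph on a cell or a biregular graph between two cells.

### 3.1 Sampling from the unlabeled model

**Theorem 1.** *For every finite $d\ge1$ there is $\eta>0$ such that the following hold.*

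1. *It is NP-hard to approximate $U_G^d(c^{(0)})$ within a factor $2^{\eta n}$.*
2. *Let $C$ be any constant. Unless NP = RP, no randomized polynomial-time algorithm samples the unlabeled model within total variation distance $1-n^{-C}$ on all inputs.*

*Both statements hold for colored graphs of bounded degree whose cells have at most four nodes. For $d\ge2$ they also hold for uncolored graphs.*

On the instances we construct, every block has at most 24 possible values. Labeled sampling and counting are therefore trivial.

**The algebraic view.** For $\sigma\in\Gamma$, let $w_b(\sigma)$ be the number of choices of block $b$ that are invariant under $\sigma$. Burnside's lemma gives

$$U=\mathbb E_\sigma\prod_b w_b(\sigma),\tag{1}$$

where $\sigma$ is uniform in $\Gamma$. This is the partition function of a spin system whose spins are the cycle types of $\sigma$ on the cells.

Every isomorphism class contributes exactly $|\Gamma|$ pairs $(G',\sigma)$ with $\sigma\in\operatorname{Aut}(G')$. Hence, if we draw a class uniformly and then draw a uniform automorphism, its cycle types follow the Gibbs distribution of (1).

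The difficulty is that $w_b(\sigma)\le w_b(\mathrm{id})$. The identity maximizes every factor, so a hard optimization problem cannot be written directly into the interactions. Other cycle types can prevail only by being more numerous, and our construction is built on this competition.

### 3.2 Building blocks

We first work at depth 1 with an initial coloring $c$. A *quad* is a cell with four nodes and a *pair* is a cell with two. Each has its own color unless stated otherwise.

A *split* joins a quad to a pair so that each quad node has one neighbor in the pair and each pair node has two neighbors in the quad. There are six splits. Give the pair the sign $s=1$ if $\sigma$ fixes its nodes and $s=-1$ if it swaps them. The number of invariant splits is $u(1+sx)$, where $u$ and $x$ depend on the cycle type of the quad as follows.

| cycle type | $1^4$ | $2^2$ | $2\,1^2$ | $4$ | $3\,1$ |
|---|---|---|---|---|---|
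| permutations of this type | 1 | 3 | 6 | 6 | 8 |
| invariant splits, $s=1$ | 6 | 2 | 2 | 0 | 0 |
| invariant splits, $s=-1$ | 0 | 4 | 0 | 2 | 0 |
| $u$ | 3 | 3 | 1 | 1 | 0 |
| $x$ | $1$ | $-1/3$ | $1$ | $-1$ | $0$ |

We connect two quads $Q,Q'$ by two kinds of *links*, each using fresh nodes and colors.

- A **wire of length $L\ge0$** is a chain $Q,P_0,Q_1,P_1,\dots,Q_L,P_L,Q'$ of alternating quads and pairs. Consecutive members are joined by splits.
- A **fork** has a color class $R$ of four nodes, consisting of a pair $P$ split with $Q$ and a pair $P'$ split with $Q'$. A perfect matching joins $R$ to a second color class $T$. Each node of $T$ has its own leaf. One leaf has a special color, and the other three share another color.

In a fork, one round of refinement divides $R$ into the cells $P$ and $P'$. It divides $T$ into one *marked* node and three unmarked nodes.

**Lemma 2.** *Let $Q,Q'$ have the values $(u,x)$ and $(u',x')$. After averaging over its own cells, a wire of length $L$ contributes the factor $2^Luu'(1+2^{-L}xx')$ to (1), and a fork contributes $uu'(2+x+x')$.*

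*Proof.* The table gives $\mathbb E u^2=2$, $\mathbb E u^2x=0$ and $\mathbb Eu^2x^2=1$. An inner quad between pairs with signs $s,s'$ therefore contributes $2+ss'$. A wire contributes the average over the signs of

$$uu'\,(1+s_0x)\,(1+s_Lx')\prod_{j=1}^L(2+s_{j-1}s_j).$$

Only two terms of the expansion survive, and they sum to $uu'(2^L+xx')$.

In a fork, the leaves contribute a factor 1. Fix $\sigma$ on $R$. A matching between $R$ and $T$ is invariant for exactly one permutation of $T$. That permutation preserves the cells of $T$ exactly when the partner of the marked node is fixed. There are six matchings for each partner and six permutations of the unmarked nodes. So the average is the number of fixed nodes of $R$, which is $2+s+s'$. Finally,

$$\mathbb E_{s,s'}\,uu'(1+sx)(1+s'x')(2+s+s')=uu'(2+x+x').\qquad\blacksquare$$

A wire favors the same behavior at both ends. A fork creates a repulsion, since the marked node prevents a swap in only one of the two pairs.

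Given a graph $H$ on $h$ nodes and an integer $r$, we replace each node $i$ by a *cluster* of $K$ *main* quads, with $K$ odd. Every two main quads of a cluster are joined by $M$ wires of length $L$. For each edge $ij$ we add $r$ links between clusters $i$ and $j$. These links are either all forks or all wires of length 0. Their ends are called *terminals* and are pairwise distinct.

A cluster has *phase* $y_i(\sigma)=0$ if most of its main quads have cycle type $2^2$, and phase 1 otherwise. Let $U(y)$ be the contribution to (1) of the permutations with phase vector $y$.

**Lemma 3.** *Let $\ell_i\ge0$ and $0<\delta\le1$. One can choose $K,L,M$ for each cluster, depending only on $r\deg(i)$, $\ell_i$ and $\delta$, so that for all $y\in\{0,1\}^h$*

$$U(y)=\mathrm e^{\pm\delta h}\,A\,\prod_i \mathrm e^{-\ell_iy_i}\prod_{ij\in E(H)}W(y_i,y_j)^r .$$

*Here $W=3+y_i+y_j$ for forks and $W=1+\frac49y_iy_j$ for wires. The graph and the number $A$, which does not depend on $y$, are computable in time polynomial in $h$, $r$, $\max_i\ell_i$ and $1/\delta$.*

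Informally, type $2^2$ is three times as numerous as the identity, while the wires favor the identity. At the right wire strength the two effects balance. The fraction of identity quads in a cluster is then close to $1/4$ or to $3/4$, and a slight change of strength sets the odds of the two phases.

The next lemma transfers depth-1 instances to other depths.

**Lemma 4.**

1. *Suppose $c$ refines an equitable partition of $G$. For each finite $d\ge1$ there is a colored graph on $dn$ nodes whose isomorphism classes at depth $d$ correspond bijectively to those of $\mathcal N^1_G(c)$. Its maximum degree is larger by at most one, its cells are no larger than the classes of $c$, and its degrees are constant on its initial color classes.*
2. *Suppose the degrees of $G$ are constant on the classes of $c^{(0)}$. There is an uncolored graph on $4n$ nodes whose isomorphism classes at depth $d+1$ correspond bijectively to those of $\mathcal N_G^d(c^{(0)})$, for all $1\le d\le\infty$.*

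*The constructions and the correspondences are computable in polynomial time.*

Lemmas 3 and 4 are proved in the appendix.

*Proof of Theorem 1.* Let $(H,\kappa)$ be an instance of (F1). Put $\rho=4/\sqrt{15}>1$ and fix $r$ with $r\gamma\ln\rho\ge10$. Apply Lemma 3 with forks, $\delta=1$ and $\ell_i=\frac{3r}2\ln\frac53$. All clusters have the same constant size. The resulting graph has $O(h)$ nodes, bounded degree and color classes of size at most four.

Distribute each factor $\mathrm e^{-\ell_iy_i}$ evenly over the three edges at $i$. An edge then has weight

$$\Big[(3+y_i+y_j)\,(3/5)^{(y_i+y_j)/2}\Big]^r .$$

This equals $3^r$ if $y_i=y_j$ and $(3\rho)^r$ otherwise. With $A'=3^{r|E(H)|}A$ we obtain

$$U(y)=\mathrm e^{\pm h}A'\rho^{\,r\operatorname{cut}(y)}.\tag{2}$$

*Counting.* Summing (2) over $y$ shows that $\ln U$ is within $2h$ of $\ln A'+r\ln\rho\cdot\operatorname{maxcut}(H)$. The latter quantity differs by at least $10h$ between the two cases of (F1). An estimate of $\ln U$ with error $h$ therefore decides the instance. Since $n=O(h)$, statement 1 follows for $d=1$.

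*Sampling.* Given a sampled graph, draw a uniform automorphism by (F2) and read off its phase vector $y$. If the isomorphism class is uniform, $y$ has probability $U(y)/U$. By (2),

$$\Pr\big[\operatorname{cut}(y)\le\operatorname{maxcut}(H)-\gamma h\big]\le2^h\mathrm e^{2h-10h}\le \mathrm e^{-h}.$$

On a yes-instance, a sampler as in statement 2 thus finds a cut larger than $\kappa-\gamma h$ with probability at least $n^{-C}-\mathrm e^{-h}$. A no-instance has no such cut. Polynomially many repetitions give NP = RP.

*Other depths.* Group the color classes into the following *roles*:

- terminal main quads, and non-terminal main quads;
- inner classes of wires, grouped by their distances to the two ends and by whether those ends are terminals, with wires taken unoriented;
- all classes $R$, all classes $T$, and all leaves.

Since $H$ is cubic, all clusters have the same parameters, and the roles form an equitable partition. Lemma 4(1) gives the theorem for colored graphs at every finite depth. Lemma 4(2) then gives it for uncolored graphs at every finite $d\ge2$. $\blacksquare$

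## 4 The role of the depth parameter $d$

The entropy $\ln U$ can be of order $m\log n$. We now ask whether the error $\Omega(n)$ of Theorem 1 can be matched. Both upper bounds below start from the following estimate.

The number of permutations of $s$ points with $k$ cycles is the coefficient of $z^k$ in $z(z+1)\cdots(z+s-1)$, which is at most $2^ss^{s-k}$. A uniform permutation therefore has $k$ cycles with probability at most $(2\mathrm e)^ss^{-k}$. Let $k_X(\sigma)$ be the number of cycles of $\sigma$ on the cell $X$. There are at most $2^n$ possible vectors $(k_X)$, so (1) gives

$$\ln U\le\max_{\sigma\in\Gamma}\Big[\sum_b\ln w_b(\sigma)-\sum_Xk_X(\sigma)\ln|X|\Big]+O(n).\tag{3}$$

### 4.1 Maximum depth: the entropy is a minimum cut

Let $d=\infty$. For a set $S$ of cells, possibly empty, put

$$f(S)=\sum_{b\text{ inside }S}\ln w_b-\sum_{X\in S}\ln|X|!\,.$$

**Theorem 5.** *There is an absolute constant $C$ such that, for every graph and every initial coloring,*

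$$\max_Sf(S)\le\ln U_G^\infty(c^{(0)})\le\max_Sf(S)+Cn .$$

*Hence $U_G^\infty(c^{(0)})$ can be approximated within a factor $2^{O(n)}$ in randomized polynomial time.*

Dividing the labeled count by the number of relabelings is thus correct up to $2^{O(n)}$, provided it is done on the best set of cells. The proof rests on a bound for a single block.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Let $b$ be a block at a cell $X$ with $|X|\ge2$, and let $\alpha=k_X(\sigma)/|X|$. Then $w_b(\sigma)\le w_b^{\,\alpha'}$, where $\alpha'=\min\{1,\ \alpha+C_0/\ln|X|\}$.*

*Proof.* Complementing the block changes neither count. We may therefore assume that its density $p$ satisfies $0<p\le1/2$. We will find numbers $\Phi$ and $E=O(\Phi/\ln|X|)$ with

$$\Phi-E\le\ln w_b\le\Phi,\qquad\ln w_b(\sigma)\le\alpha\Phi+E.\tag{4}$$

This suffices. If $\alpha'<1$ and $C_0$ is large, (4) gives $\ln w_b-\ln w_b(\sigma)\ge(1-\alpha')\Phi\ge(1-\alpha')\ln w_b$. If $\alpha'=1$, the claim is trivial.

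We use a standard observation. If two prescribed degrees on the same side differ by at least two, moving one unit from the larger to the smaller does not decrease the number of graphs. To see this, fix everything except how the nodes adjacent to exactly one of the two are divided between them. The two counts are binomial coefficients, and the second is nearer the middle.

*Bipartite blocks.* Let the other cell be $Y$. Let the nodes of $X$ have degree $a$ and those of $Y$ degree $q$, so that $p=a/|Y|=q/|X|$. Put

$$\Phi=|X|\ln\binom{|Y|}a\ge|Y|\,q\ln(1/p).$$

An invariant block is determined by the neighborhood of one node from each cycle on $X$. Thus $\ln w_b(\sigma)\le\alpha\Phi$. The $\mathrm e^\Phi$ graphs with the right degrees on $X$ have at most $\binom{(q+1)|Y|}{|Y|}\le(\mathrm e(q+1))^{|Y|}$ degree sequences on $Y$. By the observation, the constant sequence is the most frequent. So (4) holds with $E=|Y|\ln(\mathrm e(q+1))$.

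*Blocks inside $X$.* Let the degree be $q$, so that $p=q/(|X|-1)$. Put

$$\Phi=\binom{|X|}2\operatorname{ent}(p)\ge\tfrac12|X|\,q\ln(1/p).$$

Applying the observation to all graphs with $|X|q/2$ edges gives the first part of (4), with $E=O(|X|\ln(\mathrm e(q+1)))$.

The permutation $\sigma$ has at most $\alpha|X|(|X|-1)$ orbits on ordered pairs of distinct nodes. An invariant block uses at most $\alpha|X|q$ of them. An orbit equal to its own reverse joins opposite nodes of an even cycle, so there is at most one such orbit per cycle. All other orbits come in mutually reverse couples. With $N=\alpha\binom{|X|}2$, we get

$$w_b(\sigma)\le2^{|X|}\sum_{j\le pN}\binom{\lfloor N\rfloor}j\le2^{|X|}\mathrm e^{\alpha\Phi}.$$

In both cases $E/\Phi=O\big(\ln(\mathrm e(q+1))/(q\ln(1/p))\big)$. If $q\le\sqrt{|X|}$, then $\ln(1/p)=\Omega(\ln|X|)$. Otherwise $\ln(\mathrm e(q+1))/q=O(1/\ln|X|)$. Either way $E=O(\Phi/\ln|X|)$. $\blacksquare$

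*Proof of Theorem 5.* The blocks inside $S$ can be chosen freely. They form at least $\mathrm e^{f(S)}$ isomorphism classes, and isomorphic graphs have isomorphic restrictions to $S$. This proves the lower bound.

For the upper bound, fix $\sigma$. Define $\alpha'_X$ as in Lemma 6, with $\alpha'_X=1$ for singleton cells. Then $\alpha'_X\ln|X|!\le k_X(\sigma)\ln|X|+C_0|X|$. By Lemma 6, the bracket in (3) is at most $C_0n$ plus

$$\sum_b\Big(\min_{X\text{ at }b}\alpha'_X\Big)\ln w_b-\sum_X\alpha'_X\ln|X|!\;=\;\int_0^1f\big(\{X:\alpha'_X\ge\theta\}\big)\,d\theta\;\le\;\max_Sf(S).$$

The integral is the Lovász extension of $f$ [22].

By (F3), each $\ln w_b$ can be estimated within $n^{-2}$. Maximizing $f$ means paying for cells and collecting a nonnegative reward for each block whose cells are paid for. This is a maximum closure problem, which one minimum cut solves [23]. $\blacksquare$

The error term of Theorem 5 cannot be lowered much.

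**Theorem 7.** *Let $d=\infty$ and fix $0<\eta<1$. It is #BIS-hard to approximate $U$ within a factor $2^{n^{1-\eta}}$. It is also #BIS-hard to sample the unlabeled model within distance $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. Both statements hold for uncolored graphs, and for colored graphs with cells of size at most four. If all cells have size at most three, $U$ is computable exactly in polynomial time.*

*Proof.* Let $H$ be bipartite with sides $I$ and $I'$, and let $0<\varepsilon<1$. Apply Lemma 3 with wires and $\delta=\varepsilon/(10h)$. Take $\ell_i=r\deg(i)\ln\frac{13}9$ for $i\in I$, and $\ell_j=0$ for $j\in I'$. Without forks the coloring is equitable, so depths 1 and $\infty$ give the same model. We obtain

$$U(y)=\mathrm e^{\pm\varepsilon/10}A\prod_{ij\in E(H),\ i\in I}(9/13)^{\,r\,y_i(1-y_j)}.$$

The product equals 1 exactly when $\{i\in I:y_i=1\}\cup\{j\in I':y_j=0\}$ is independent. The other products sum to at most $2^h(9/13)^r$. This is below $\varepsilon/10$ for some $r=O(h+\log(1/\varepsilon))$. So $U/A$ is within a factor $\mathrm e^{\varepsilon/5}$ of the number of independent sets.

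Taking $q$ copies with disjoint colors replaces $U$ by $U^q$. An approximation within $2^{(O(qn))^{1-\eta}}$, followed by a $q$-th root, gives $U$ within $\mathrm e^{\varepsilon/5}$ for polynomially large $q$. This is an FPRAS for #BIS.

A sampler yields an almost uniform independent set through a random automorphism, as in Theorem 1. This gives an FPRAS by self-reducibility [24]. In both reductions, Lemma 4(2) removes the colors.

If all cells have size at most three, every block with $w_b>1$ is a perfect matching between two cells of equal size, or its complement. Consider a connected component of the graph that these blocks form on the cells, and let $g$ be its cycle rank. By (1), it contributes the factor $\sum_\lambda z_\lambda^{\,g-1}$. Here $\lambda$ runs over the cycle types of one cell and $z_\lambda$ is the centralizer order. This is the classical count of graph coverings [25]. $\blacksquare$

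### 4.2 Intermediate $d$: the entropy is a linear program

At finite depth a block can involve many cells, and it can be best to select only part of a cell. Let $m_b$ be the number of edges of block $b$, and let $d_{X,b}$ be the degree in $b$ of the nodes of $X$. We ignore empty blocks.

For a real vector $k$ with $0\le k_X\le|X|$, define $g_b(k)$ as follows. If $b$ is bipartite, it is the smaller of the sums $\sum_Xk_Xd_{X,b}$ over its two sides. Otherwise it is $\frac12\sum_Xk_Xd_{X,b}$. Put

$$\Lambda=\max_k\Big[\sum_bg_b(k)\ln m_b-\sum_Xk_X\ln|X|\Big].$$

Each $g_b$ is a minimum of at most two linear functions, so $\Lambda$ is the value of a linear program of polynomial size.

**Theorem 8.** *For every depth, every initial coloring and every graph with degrees at most $\Delta$, where $\Delta\ge2$,*

$$\Lambda-O(n+m\log\Delta)\le\ln U\le\Lambda+O(n+m).$$

For bounded degrees this gives a deterministic approximation within $2^{O(n)}$. On that class of inputs, Theorem 1 is therefore optimal up to the constant $\eta$.

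*Proof. Upper bound.* Let $k$ be the vector of cycle counts of $\sigma$. As in Lemma 6, an invariant block consists of at most $g_b(k)$ edge orbits, apart from self-reverse ones. Only $2m_b$ nodes can have positive degree in the block. So there are at most $4^{m_b}$ choices for the self-reverse orbits, and each other orbit is named by one of at most $2m_b^2$ node pairs. Hence

$$w_b(\sigma)\le4^{m_b}\sum_{j\le g_b(k)}\frac{(2m_b^2)^j}{j!}\le4^{m_b}\,\mathrm e^{2m_b}\,m_b^{\,g_b(k)}.$$

Now apply (3).

*Lower bound.* Take an optimal $k$ and a set $S$ containing $\lceil k_X\rceil$ nodes of each cell $X$. The members of one isomorphism class induce at most $\prod_X|X|^{\lceil k_X\rceil}\le2^n\prod_X|X|^{k_X}$ labeled graphs on $S$. Since blocks are independent, it suffices to show that block $b$ has at least

$$m_b^{\,g}\,\mathrm e^{-O(m_b\log\Delta)}\tag{5}$$

distinct restrictions to $S$, where $g=g_b(k)\le m_b$.

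Put $j=\lfloor g\rfloor-5\Delta^2$. We use the inequality $m_b^{\,t}\le \mathrm e^{m_b}t^t$, valid for all $t\ge0$. If $j\le0$, it shows that one restriction already satisfies (5). So let $j>0$.

Give each node as many half-edges as its degree in $b$. Place $j$ edges inside $S$, one at a time, without loops or repetitions. After $i<j$ steps, each side has at least $g-i\ge5\Delta^2$ free half-edges in $S$. Each of them has at most $2\Delta^2$ forbidden partners. There are therefore at least $(j-i)^2/(4\Delta^2)$ choices for the next edge, which gives at least $j!/(4\Delta^2)^j$ edge sets.

Each such set extends to a valid block. Pair the remaining half-edges arbitrarily, creating at least $5\Delta^2$ new edges. If a new edge is a loop or a repetition, at most $4\Delta^2$ edges meet the closed neighborhoods of its ends. Switch it with a new edge outside these. The number of defects decreases, so repeating this step removes them all.

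A restriction contains at most $2^{m_b}$ of our edge sets. There are thus at least $j!/(8\Delta^2)^{m_b}$ restrictions. Finally, $j!\ge m_b^{\,j}\mathrm e^{-m_b}$, and the inequality above with $t=g-j$ gives $m_b^{\,g-j}\le\mathrm e^{O(m_b\log\Delta)}$. This proves (5). $\blacksquare$

## 5 Discussion

**Finite and maximum depth.** The fork needs a color class that divides in the last round, so it does not exist at $d=\infty$. We do not know whether that case is NP-hard. We also do not know whether an error $O(n)$ in $\ln U$ is achievable at finite depth for unbounded degrees.

**The number of colors.** Our instances have many colors, and in the uncolored case many distinct degrees. The lower bounds do not apply to uncolored graphs when both the depth and the maximum degree are fixed. The gadgets are large, and the results concern the worst case.

**The plain configuration model.** The only finite depth not covered by Theorem 1 is $d=1$ without colors. Sampling unlabeled graphs with an arbitrary degree sequence is left open here.

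## 6 Conclusion

The labeled NeSt model is tractable because its blocks are independent. Identifying isomorphic samples couples the blocks through their common symmetries, and this coupling is strong enough to encode MAX-CUT. Unless NP = RP, no reweighting or other modification of a NeSt sampler can make it uniform on distinct networks in polynomial time.

The diversity of the model can still be measured. Up to a constant number of bits per node, it is given by a linear program for bounded degrees and by a minimum cut at maximum depth.

## 7 Appendix

### 7.1 Proof of Lemma 3

Consider one cluster, with $\ell=\ell_i$ and $k=r\deg(i)$ terminals. Let $C$ be a large absolute constant, and let $K$ be the least odd integer above $(C(k+\ell+1)/\delta)^4$. Put

$$J=\frac{K\ln3-2\ell}{K-1},\qquad t=\frac{9J}{4K}.$$

Let $\epsilon=2^{-L}$ be the largest power of two below $\delta/K^3$, and let $M$ be an integer within 1 of $t/\epsilon$. Then $1\le J\le2$ and $M\ge K^2$. Each of the first three steps below changes the weights by a factor $\mathrm e^{\pm O(\delta/C)}$ per cluster.

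**Step 1: only two cycle types matter.** Main quads of type $3\,1$ have weight zero. Call the types $2\,1^2$ and $4$ *bad*. Replace all bad main quads by the identity, which changes no phase.

By Lemma 2 and $\epsilon\le1/5$, each wire inside a cluster gains a factor at least 2 for each bad end. No link between clusters loses weight. For forks this holds because $u$ and $x$ can only increase. A wire of length 0 with a bad end has weight at most 6 before the replacement and at least 6 after it.

There are twelve bad permutations of a quad, and each main quad meets at least $M$ wires of its cluster. Discarding the bad types therefore changes each $U(y)$ by a factor at most $(1+12\cdot2^{-M})^K$ per cluster.

From now on $u=3$ on all main quads. Each has a spin $x=1$ with multiplicity 1, or $x=-1/3$ with multiplicity 3.

**Step 2: a Curie–Weiss model.** Up to a known constant, the wires between two main quads contribute

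$$(1+\epsilon xx')^M=\mathrm e^{\,txx'+O(\epsilon)}.$$

The errors in the exponent sum to $O(K^2\epsilon)=O(\delta/K)$.

Write $x_a=(1+2z_a)/3$ with $z_a=\pm1$, and put $Z=\sum_az_a$. The multiplicities contribute a constant times $\mathrm e^{-Z\ln3/2}$. Moreover,

$$t\sum_{a<a'}x_ax_{a'}=\text{const}+\frac J{2K}Z^2+\frac{J(K-1)}{2K}Z .$$

By the choice of $J$, the weight of a cluster state is proportional to

$$\exp\Big(\frac J{2K}Z^2-\frac\ell KZ\Big).\tag{6}$$

The phase is 1 exactly when $Z>0$.

**Step 3: the two phases.** First omit the term $-\ell Z/K$ from (6). The resulting distribution is symmetric under $z\mapsto-z$, so each phase has probability $1/2$.

Since $J=\ln3+O((\ell+1)/K)$, the states with $Z=K\zeta$ have total weight $\exp(K\phi(\zeta)+O(\ell+\ln K))$, where

$$\phi(\zeta)=\frac{\ln3}2\zeta^2+\operatorname{ent}\Big(\frac{1+\zeta}2\Big).$$

The derivative $\phi'(\zeta)=\zeta\ln3-\operatorname{artanh}\zeta$ is strictly concave on $[0,1)$ and vanishes at $0$ and $1/2$. Also $\phi''(1/2)=\ln3-4/3<0$. Hence

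$$\phi(\zeta)\le\phi(1/2)-c_0\big(|\zeta|-1/2\big)^2$$

for an absolute constant $c_0>0$. It follows that $\big||\zeta|-1/2\big|\le K^{-1/4}$, except with probability $\exp(-c_0\sqrt K+O(\ell+\ln K))$. By the choice of $K$, this probability is at most $(\delta/C)\,4^{-k}\mathrm e^{-2\ell}$.

Given $Z$, the terminal spins are a sample without replacement. Let $\mu_y$ be the law that gives $x=1$ probability $1/4$ for $y=0$ and $3/4$ for $y=1$. When $\zeta$ is in the above range and the phase is $y$, terminal values $x_1,\dots,x_k$ have conditional probability

$$\mathrm e^{\pm O(kK^{-1/4})}\prod_{a=1}^k\mu_y(x_a).$$

In the same range, the omitted factor is $\mathrm e^{-\ell\zeta}=\mathrm e^{\ell/2-\ell y\pm\ell K^{-1/4}}$. Outside the range it is at most $\mathrm e^\ell$. Since $\prod_a\mu_y(x_a)\ge4^{-k}$, the exceptional states cause a relative error $O(\delta/C)$.

The states with phase $y$ and given terminal spins therefore have total weight

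$$\mathrm e^{\pm O(\delta/C)}\,B\,\mathrm e^{-\ell y}\prod_{a=1}^k\mu_y(x_a).\tag{7}$$

Here $B$ is a known constant times the partition function of the symmetric model, which is a sum of $K+1$ explicit terms.

**Step 4: joining the clusters.** Multiply (7) over the clusters and sum over the terminal spins. Each terminal lies on exactly one link between clusters, and the link factors are affine in each spin. We may therefore replace each terminal spin by its mean under $\mu_y$, which is $\frac23y$.

By Lemma 2, a fork gives $6(3+y_i+y_j)$ and a wire of length 0 gives $9(1+\frac49y_iy_j)$. Collect all constants in $A$. For large $C$, the total error is at most $\mathrm e^{\pm\delta}$ per cluster, including the rounding of $A$. All parameters are polynomially bounded. $\blacksquare$

### 7.2 Proof of Lemma 4

**(1)** Call the classes of the equitable partition roles. Extend each node $v=v_0$ to a path $v_0v_1\dots v_{d-1}$. Color $v_j$ by $j$ and the role of $v$ for $j<d-1$. Color $v_{d-1}$ by $d-1$ and $c(v)$. Degrees are constant on these colors.

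Each round of refinement carries $c$ one layer inward. While layer 0 is colored by roles, its own edges cause no further splitting, because the roles are equitable. After $d-1$ rounds, the classes are therefore given exactly by the layer and by $c$.

A member of the depth-$d$ model thus consists of a member of $\mathcal N_G^1(c)$ on layer 0 and color-preserving perfect matchings between consecutive layers. Relabeling the outer layers turns these matchings into the original ones. Isomorphisms preserve the layers and $c$. Hence two members are isomorphic exactly when their restrictions to layer 0 are isomorphic as colored graphs.

**(2)** Number the initial colors $1,\dots,q$ in order of nondecreasing degree. Add a clique of $3n$ hubs, and join every node of color $j$ to the first $j$ hubs.

The degrees of the old nodes now increase strictly with their color and are smaller than all hub degrees. The first $q$ hubs have distinct degrees, and the remaining hubs share one further degree. The first round of refinement therefore recovers $c^{(0)}$ and these hub classes.

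Every block at a hub class is complete or empty. Such blocks are forced and cause no further splitting. So round $j+1$ reproduces the partition $c^{(j)}$ on the old nodes, and the depth-$(d+1)$ model consists exactly of the members of $\mathcal N_G^d(c^{(0)})$ with the hubs attached. Isomorphisms preserve degrees, so they restrict to color-preserving isomorphisms of the old graphs. Conversely, each of these extends by fixing the hubs. $\blacksquare$
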